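# How Many Workers Does Ground Truth Inference Need Under One-Round Local Differential Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu showed that when each answer is protected separately, private ground truth inference still benefits from the collective wisdom of the crowd. They asked whether their results extend to local differential privacy (LDP), which protects a worker's whole answer vector. We determine how far label recovery extends for one-round $\epsilon$-LDP protocols. We work in the one-coin Dawid–Skene model with i.i.d. abilities, ask for 90% of the labels up to a global sign, and let the number of tasks grow with the ability distribution and $\epsilon$ fixed. For every ability distribution and every $\epsilon$, we characterize the number of workers per task within a factor of ten. A one-dimensional Gaussian integral evaluates this number within a factor $O(1+\epsilon)$. A single protocol achieves the Gaussian value without knowing the distribution, although its decoder takes exponential time. For experts among spammers we find the exact exponent, which has three phases, and show that a second round can save a polynomial factor. If $\epsilon\le1$ and no worker is worse than chance, private majority voting is optimal among one-round protocols up to a constant.

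**Keywords:** Local Differential Privacy · Crowdsourcing · Lower Bounds · Hypercontractivity

## 1 Introduction

A crowdsourcing platform asks $n$ workers of unknown ability to answer $m$ binary questions and then tries to recover the true labels. Good methods learn whom to trust by comparing the workers across many tasks. Their accuracy is governed by the *collective wisdom* $v$, the average of $(2p_i-1)^2$, where $p_i$ is the accuracy of worker $i$ [13, 15].

The answers may be sensitive. Wang and Xu [20] studied local attribute differential privacy (LADP), in which every answer has its own budget $\epsilon$. Given a good initial vector and some conditions on $n$ and $m$, their private Dawid–Skene method has error at most $2\exp(-\frac12 nv\tanh^2(\epsilon/2))$. They also exhibited a crowd of experts and spammers on which it beats private majority voting. Their first open problem is to extend these results to LDP.

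Giving each answer the budget $\epsilon/m$ makes their method $\epsilon$-LDP. For fixed $\epsilon$, however, the error bound is then vacuous until $n$ is of order $m^2/(v\epsilon^2)$. The underlying difficulty is that one private message says little about its sender's ability, and in a one-round protocol the sender does not know her ability either. This hidden ability also makes her answers dependent. The tight LDP lower bounds of Duchi and Rogers [12] need independent coordinates, and they single out dependence as an open issue.

We study one-round $\epsilon$-LDP protocols with abilities drawn independently from a distribution $\pi$. Let $N_\epsilon(\pi)$ be the number of workers per task needed, as $m\to\infty$, for average error $1/10$ up to a global sign. Our contributions are the following.

- We show that $0.36/I_\epsilon(\pi)\le N_\epsilon(\pi)\le 3.4/I_\epsilon(\pi)$, where $I_\epsilon(\pi)$ is the value of an entropy maximization on the Boolean cube. The lower bound has a version for every finite $m$ (Theorems 1 and 2).
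- We evaluate $I_\epsilon(\pi)$ within a factor $O(1+\epsilon)$, uniformly in $\pi$. One protocol, which needs neither $\pi$ nor an initial vector, is optimal within this factor. With budget $1.01\epsilon$ it is within a constant factor of the best one-round $\epsilon$-LDP protocol (Theorem 3).
- If $v\epsilon\ge1$, then $N_\epsilon\asymp 1/(v\epsilon)$ for every crowd. Below this threshold the worst crowd needs order $1/(v\epsilon)^2$ workers per task, so the wisdom is squared. If $\epsilon\le1$ and all $p_i\ge1/2$, private majority voting is optimal up to a constant (Theorem 4).
- For an $\alpha$ fraction of experts with fixed accuracy $(1+\rho)/2\in(\frac12,1)$ among spammers, and $\epsilon$ proportional to $\log(1/\alpha)$, we find the exact exponent of $N_\epsilon$ as $\alpha\to0$. At $\epsilon=\log(1/\alpha)$, one round needs $\alpha^{-2/(1+\rho^2)+o(1)}$ workers per task, while $O(1/(\alpha\rho^2))$ suffice with two rounds (Theorems 5 and 6).

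## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $\bar\Phi$ for the standard normal tail, $H$ for binary entropy, and $\odot$ for the coordinatewise product.

### 2.1 Local Differential Privacy

**Definition 1.** A channel $Q$ on $\{\pm1\}^m$ is *$\epsilon$-LDP* if $Q(E\mid x)\le e^\epsilon Q(E\mid x')$ for all inputs $x,x'$ and events $E$. In a *one-round protocol*, each worker independently passes her answer vector through an $\epsilon$-LDP channel, and the server computes an estimate from the outputs. The channels may differ between workers and may depend on a public random seed that is independent of the data.

### 2.2 Problem Setting

The ground truth is $y\in\{\pm1\}^m$. The hidden abilities $\theta_i=2p_i-1$ are i.i.d. from a distribution $\pi$ on $[-1,1]$, which we call the *crowd*. Worker $i$ holds $X_i=y\odot\xi_i$, where, given $\theta_i$, the coordinates of $\xi_i$ are independent signs with mean $\theta_i$. Different workers are independent. Put
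$$\mu=\mathbb E_\pi\theta,\qquad v=\mathbb E_\pi\theta^2,$$
and assume $v>0$.

When $\pi$ is symmetric, $y$ and $-y$ cannot be distinguished. We therefore use the loss
$$\ell(\hat y,y)=\tfrac1m\min\{d(\hat y,y),d(\hat y,-y)\},$$
where $d$ is Hamming distance. Forgiving the sign only strengthens the lower bounds.

Let $n^*(m)$ be the least $n$ for which some one-round $\epsilon$-LDP protocol, possibly designed for $\pi$, has $\max_y\mathbb E\ell\le1/10$. Define
$$N_\epsilon(\pi)=\limsup_{m\to\infty}n^*(m)/m.$$

## 3 Main Method

We first recall the analytic tools, and then give the protocol and its guarantees. The proofs are in Appendix A.

### 3.1 Noise Operators

Densities and norms refer to the uniform measure on a cube $\{\pm1\}^k$, or to the standard Gaussian measure on $\mathbb R$. For a density $f$, let $\operatorname{Ent}f=\mathbb E[f\log f]$.

On a cube, let $T_\theta f(x)=\mathbb Ef(x\odot\xi)$, where $\xi$ has independent signs of mean $\theta$. On $\mathbb R$, let $T_\theta f(u)=\mathbb Ef(\theta u+\sqrt{1-\theta^2}\,G)$, where $G$ is standard normal. In both cases $T_\theta$ is self-adjoint and multiplies the degree-$d$ Fourier or Hermite component $f^{=d}$ by $\theta^d$. Put $T_\pi=\int T_\theta\,d\pi(\theta)$.

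The hypercontractive inequalities of Bonami and Nelson (see [18]) state that, in both spaces,
$$\|T_\theta f\|_q\le\|f\|_p\qquad\text{for } |\theta|\le1,\quad q\ge1,\quad p=1+\theta^2(q-1).\tag{1}$$
We often combine (1) with the bound $\|f\|_p\le\|f\|_\infty^{1-1/p}$, valid for densities.

### 3.2 Private Inference with Correlated Noise

Let $\mathcal F_\epsilon$ be the set of densities $f$, on cubes of any dimension, with $\max f\le e^\epsilon\min f$. Each such density defines a protocol.

**Algorithm 1** (input: $f\in\mathcal F_\epsilon$ on $\{\pm1\}^k$).

1. Worker $i$ draws a uniform ordered tuple $J_i$ of $k$ distinct tasks, and a noise vector $V_i$ with density $f$.
2. She sends $J_i$ and $Z_i=X_i[J_i]\odot V_i$.
3. For each $y'\in\{\pm1\}^m$, the server forms the density $L_{y'}$ of the empirical distribution of the $n$ vectors $Z_i\odot y'[J_i]$.
4. The server returns a maximizer $\hat y$ of $\operatorname{Ent}L_{y'}$.

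On input $x$, the message $(J,z)$ has probability $\mathbb P(J)2^{-k}f(z\odot x[J])$. Hence the algorithm is $\epsilon$-LDP.

Our main choice of $f$ favors a Hamming ball, as in the PrivUnit mechanisms [7]. Define $\tau=\tau_\epsilon\ge2$ by $\bar\Phi(\tau)=e^{-\epsilon}\bar\Phi(2)$. The **ball protocol** is Algorithm 1 with
$$k=\lfloor\tfrac12\log_2m\rfloor,\qquad f(x)\propto1+(e^\epsilon-1)\,\mathbb I\Big\{\sum_jx_j>\tau\sqrt k\Big\}.$$
It does not depend on $\pi$.

### 3.3 Theoretical Guarantees

Two quantities replace the collective private wisdom of [20]. The first is the **one-round wisdom**
$$I_\epsilon(\pi)=\sup_{f\in\mathcal F_\epsilon}\operatorname{Ent}(T_\pi f).$$
For the second, let $g_\epsilon$ be the density on $\mathbb R$ proportional to $1+(e^\epsilon-1)\mathbb I\{u>\tau\}$. The **Gaussian wisdom** is
$$W_\epsilon(\pi)=\operatorname{Ent}(T_\pi g_\epsilon).$$
Equivalently, it is the KL divergence of $\theta U+\sqrt{1-\theta^2}\,G$ from the standard normal, for independent $\theta\sim\pi$, $U\sim g_\epsilon$ and $G$.

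**Theorem 1.** *For all $m,\pi,\epsilon$ and $\delta\le1/2$, every one-round $\epsilon$-LDP protocol with $\mathbb E\ell\le\delta$ for uniformly random $y$ satisfies*
$$nI_\epsilon(\pi)\ge m(\log2-H(\delta))-\log2.$$

**Theorem 2.** *Fix $\pi$, $\epsilon$ and $\lambda>0$, and let $n=\lceil\lambda m\rceil$. Run Algorithm 1 with $f_m\in\mathcal F_\epsilon$ in dimension $k\le\frac12\log_2m$, where $\liminf_m\operatorname{Ent}(T_\pi f_m)\ge I$. Then*
$$\limsup_{m\to\infty}\max_y\mathbb E\ell(\hat y,y)\le e^{1-\lambda I}.$$
*For the ball protocol one may take $I=W_\epsilon(\pi)$.*

Take $\delta=1/10$ in Theorem 1 and a fixed, nearly optimal $f$ in Theorem 2. Since $\log2-H(0.1)>0.36$ and $\log(10e)<3.4$, we get
$$\frac{0.36}{I_\epsilon(\pi)}\le N_\epsilon(\pi)\le\frac{3.4}{I_\epsilon(\pi)}.\tag{2}$$
The supremum defining $I_\epsilon$ covers hash functions, parities and every other way of encoding the answers. Our main result says that none of them does much better than a Hamming ball, for any crowd.

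**Theorem 3.** *For every $\pi$, every $\epsilon>0$ and every $\eta\in[0,1]$, with $1/0=\infty$,*
$$W_\epsilon(\pi)\le I_\epsilon(\pi)\le C\min\{1+\epsilon,\eta^{-2}\}\,W_{(1+\eta)\epsilon}(\pi).$$

Thus, for large $m$, the ball protocol needs at most $C(1+\epsilon)N_\epsilon(\pi)$ workers per task. If it is run with budget $(1+\eta)\epsilon$, it needs at most $C\eta^{-2}N_\epsilon(\pi)$.

The next theorem shows what remains of the ordinary collective wisdom.

**Theorem 4.**

(a) *For every $\pi$ and $\epsilon>0$,*
$$c\min\{v\epsilon,(v\epsilon)^2\}\le W_\epsilon(\pi)\le I_\epsilon(\pi)\le v\epsilon.$$

(b) *If $\pi$ is uniform on $\{-\sqrt v,\sqrt v\}$, then $I_\epsilon(\pi)\asymp\min\{v\epsilon,(v\epsilon)^2\}$.*

(c) *If $\epsilon\le1$, then $I_\epsilon(\pi)\asymp W_\epsilon(\pi)\asymp\epsilon^2(\mu^2+v^2)$ for every $\pi$.*

By (2), the worst crowd of wisdom $v$ has
$$N_\epsilon\asymp\max\{(v\epsilon)^{-1},(v\epsilon)^{-2}\}$$
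at every privacy level. Theorems 1 and 4(a) also show that error $1/10$ requires $nv\epsilon\ge0.36m-\log2$. So in the regime $n\le m$ of [20], one-round LDP needs a budget of order at least $1/v$.

## 4 Comparison with Private Majority Voting and with Two Rounds

We use one elementary bound. Suppose each worker independently picks a uniform task $j$ and casts a vote with mean $ay_j$, where $a>0$, and second moment at most $b$. The total for task $j$ has mean $nay_j/m$ and variance at most $nb/m$. By Chebyshev's inequality, its sign is wrong with probability at most
$$\frac{mb}{na^2}.\tag{3}$$

In private majority voting under LDP, the vote is the randomized response of $X_{ij}$. If $\mu>0$, then $a=\mu\tanh(\epsilon/2)$ and $b=1$, so $O(1/(\epsilon\mu)^2)$ workers per task suffice for $\epsilon\le1$. If $\theta\ge0$ almost surely, then $v\le\mu$, and (2) and Theorem 4(c) give a matching lower bound. For these crowds and budgets, no one-round protocol saves more than a constant factor over majority voting. This contrasts with the advantage found under LADP in [20, Theorem 4].

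Larger budgets make the experts useful again. Let $\pi_{\alpha,\rho}$ put mass $\alpha$ on $\theta=\rho$ (experts) and mass $1-\alpha$ on $\theta=0$ (spammers).

**Theorem 5.** *Fix $\rho\in(0,1)$ and $r>0$, and let $\epsilon=r\log(1/\alpha)$. Then $N_\epsilon(\pi_{\alpha,\rho})=\alpha^{-\kappa+o(1)}$ as $\alpha\to0$, where*
$$\kappa=\begin{cases}2-\dfrac{2\rho^2r}{1+\rho^2},& r\le r_1:=\dfrac{(1+\rho^2)^2}{\rho^2(3+\rho^2)},\\[3mm] \dfrac{\big(\sqrt r-\sqrt{(1-\rho^2)(r-1)}\big)^2}{\rho^2},& r_1\le r\le\rho^{-2},\\[3mm] 1,& r\ge\rho^{-2}.\end{cases}$$
*The ball protocol attains this exponent.*

Here $1<r_1<\rho^{-2}$. The exponent starts at $2$, the value for majority voting. It reaches $1$, the value suggested by $v=\alpha\rho^2$, exactly at $r=\rho^{-2}$. With a second round, workers can test their own ability, and $r=1$ is enough.

**Theorem 6.** *Let $\alpha\le1/4$, $\rho\in(0,1)$ and $\epsilon\ge\log(1/\alpha)$. For the crowd $\pi_{\alpha,\rho}$ and all sufficiently large $m$, there is a two-round protocol with $\max_y\mathbb E\ell\le1/10$ that uses at most $Cm/(\alpha\rho^2)$ workers. Each worker sends a single $\epsilon$-LDP message.*

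So one round is polynomially more expensive whenever $1\le r<\rho^{-2}$. At $r=1$ we have $\kappa=2/(1+\rho^2)$, and the gap is nearly quadratic for small $\rho$.

## 5 Related Work

The model is due to Dawid and Skene [11]. Random abilities and the role of $v$ appear in Karger, Oh and Shah [15], and minimax rates in Gao and Zhou [13]. Locally private truth inference was studied in [17, 19] before Wang and Xu [20], whose question we address. We know of no earlier matching bounds for a general crowd under LDP.

The closest lower bounds are those for high-dimensional private estimation. Duchi and Rogers [12] obtain the factor $\min\{\epsilon,\epsilon^2\}$ for product distributions, which here correspond to identical workers. Barnes, Chen and Özgür [5] and Acharya et al. [1] give more general bounds under variance or tail conditions. All of these also hold for interactive protocols, so by Theorem 6 they cannot yield Theorem 5 for $1\le r<\rho^{-2}$. Perfect experts ($\rho=1$) give an instance of the heavy hitters problem [6]. Stronger separations between one round and many are known for other learning problems [10, 16].

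The ball mechanism is a subsampled variant of those of Bhowmick et al. [7]. Asi, Feldman and Talwar [4] proved that PrivUnit is optimal among unbiased non-interactive protocols for mean estimation, and introduced a Gaussian version. Theorem 3 concerns a nonlinear objective, which is positive even when the answers have mean zero. Optimizing information over LDP channels was studied by Kairouz, Oh and Viswanath [14].

Several proof ideas are also borrowed. Theorem 1 is a standard Fano argument, and our decoder adapts the maximum mutual information decoder [9]. The link between hypercontractivity and entropy contraction goes back to Ahlswede and Gács [2]. Matching spherical caps against hypercontractive lower bounds is familiar from near neighbor search [3]. The phases in Theorem 5 resemble those of sparse Gaussian mixture detection [8].

## 6 Conclusion

For i.i.d. one-coin workers and many tasks, we determined the number of workers needed under one-round LDP up to a constant, and showed that one protocol is nearly optimal for every crowd.

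Three questions remain. First, we have not shown whether the factor $1+\epsilon$ in Theorem 3 is necessary. Second, our decoder searches all $2^m$ label vectors, and we have no polynomial-time decoder with the same guarantee. Third, our upper bounds fix $\pi$ and $\epsilon$ before $m$ grows, so they do not cover crowds that change with $m$.

## A Omitted Proofs

### Proof of Theorem 1

Let $y$ be uniform and fix the public seed. Let $Q$ be the channel of worker $i$, let $\nu$ be the law of her message $Z_i$, and put
$$f_z(x)=\frac{dQ(\cdot\mid x)}{d\nu}(z).$$
Since $X_i$ is uniform, $f_z\in\mathcal F_\epsilon$ for $\nu$-almost every $z$. The posterior density of $y$ given $Z_i=z$ is $T_\pi f_z$. So the mutual information between $y$ and $Z_i$ equals
$$\int\operatorname{Ent}(T_\pi f_z)\,d\nu(z)\le I_\epsilon(\pi).$$
The messages are independent given $y$. Hence the entropy of $y$ given all messages and the seed is at least $m\log2-nI_\epsilon(\pi)$.

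On the other hand, let $s$ be the sign attaining the minimum in $\ell(\hat y,y)$. Then $y$ is determined by $\hat y$, $s$ and the error pattern $y\odot s\hat y$. By subadditivity of entropy and concavity of $H$, the same conditional entropy is at most $\log2+mH(\delta)$. ∎

### Proof of Theorem 2

Since $\ell\le1/2$, we may assume $e^{1-\lambda I}<1/2$. Fix $\delta\in(e^{1-\lambda I},1/2)$, and choose $I'<I$ with $\lambda I'>\log(e/\delta)$. It suffices to show that $\mathbb P(\ell\ge\delta)\to0$ uniformly in $y$.

*The true vector scores well.* The vectors
$$U_i=Z_i\odot y[J_i]=\xi_i[J_i]\odot V_i$$
are i.i.d. with density $L=T_\pi f_m$. They are independent of the tuples $J_i$, because each $\xi_i$ is exchangeable. Put $D=\operatorname{Ent}L_y$. Nonnegativity of KL divergence gives $D\ge\frac1n\sum_i\log L(U_i)$. The summands have mean $\operatorname{Ent}L$ and lie in $[-\epsilon,\epsilon]$, so $D\ge I'$ with probability $1-o(1)$. From now on, condition on $U_1,\dots,U_n$ with $D\ge I'$.

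*A distant vector rarely scores as well.* The score is unchanged when $y'$ is negated. So consider $y'$ with $d(y',y)=\beta m$, where $\delta\le\beta\le1/2$. Put
$$U_i'=U_i\odot(y\odot y')[J_i],\qquad\theta=1-2\beta.$$
The law of $J_i$ is at most $m^k/(m(m-1)\cdots(m-k+1))=1+o(1)$ times the law of $k$ independent uniform indices. Therefore, for every $\varphi\ge0$,
$$\mathbb E\varphi(U_i')\le(1+o(1))\,T_\theta\varphi(U_i).$$

Let $R$ be a possible empirical density with $\operatorname{Ent}R\ge D$. Take $p=1+\theta$, $q=1+1/\theta$ and $\varphi=R^{1/p}$. If $L_{y'}=R$, then $\prod_i\varphi(U_i')\ge e^{nD/p}$. By Markov's inequality and independence of the $J_i$,
$$\mathbb P(L_{y'}=R)\le e^{o(m)}e^{-nD/p}\prod_iT_\theta\varphi(U_i).$$
By (1), $\|T_\theta\varphi\|_q\le\|\varphi\|_p=1$. The variational formula for entropy then gives
$$\frac1n\sum_i\log T_\theta\varphi(U_i)\le\frac1q\Big(D+\log\mathbb E(T_\theta\varphi)^q\Big)\le\frac Dq.$$
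If $\theta=0$, then $T_\theta\varphi=1$ and the final bound holds with $1/q=0$. Since $1/p-1/q=\beta/(1-\beta)\ge\beta$, we obtain
$$\mathbb P(L_{y'}=R)\le e^{o(m)-n\beta I'}.$$

There are at most $(n+1)^{2^k}=e^{o(m)}$ choices of $R$, at most $m$ values of $\beta$, and at most $(e/\delta)^{\beta m}$ vectors at distance $\beta m$. The probability that any such vector scores at least $D$ is therefore at most
$$\exp\big(o(m)-\delta m(\lambda I'-\log(e/\delta))\big)\to0.$$

*The ball protocol.* For uniform $x$ and fixed ability $\theta$, the pair $k^{-1/2}(\sum_jx_j,\sum_jx_j\xi_j)$ converges in law to standard normals with correlation $\theta$. Reweight by $f_m(x)$ and integrate over $\pi$, using dominated convergence. This shows that the normalized coordinate sum under $T_\pi f_m$ converges to the law with density $T_\pi g_\epsilon$. Under the uniform measure it converges to the standard normal. Data processing and joint lower semicontinuity of KL divergence give $\liminf\operatorname{Ent}(T_\pi f_m)\ge W_\epsilon(\pi)$. ∎

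### Proof of Theorem 3

The last paragraph already proves $W_\epsilon\le I_\epsilon$. For the other direction, we split the workers at $|\theta|=1/\tau$. Strong workers are handled by a tail comparison, and weak workers by orthogonal expansion.

Let $h_\tau=\mathbb I\{u>\tau\}/\bar\Phi(\tau)$, and let $S$ be a standard normal conditioned to exceed $\tau$. From the definitions and Mills' ratio,
$$g_\epsilon=1+\omega(h_\tau-1),\qquad\omega\asymp\min\{\epsilon,1\},\qquad\tau^2\asymp1+\epsilon,\qquad1+\tau^2\le\mathbb ES^2\le2+\tau^2.\tag{4}$$
Here $\omega/(1-\omega)=(1-e^{-\epsilon})\bar\Phi(2)$.

For $t\ge0$, let $\psi(t)=t\log(1+t)$. This function is increasing and convex, and
$$\psi(t)\le t^2,\qquad\psi(Kt)\le K^2\psi(t)\ \ (K\ge1),\qquad\psi(s+t)\le2\psi(s)+2\psi(t).\tag{5}$$
For $u\ge-1$, the quantity $(1+u)\log(1+u)-u$ lies between $\frac12\psi(|u|)$ and $2\psi(|u|)$. Hence every density $L$ satisfies
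$$\tfrac12\mathbb E\psi(|L-1|)\le\operatorname{Ent}L\le2\mathbb E\psi(|L-1|).\tag{6}$$

**Lemma 1.** *Let $\tau\ge2$, $\eta\in[0,1]$, $K=\min\{\tau,1/\eta\}$ and $1/\tau<|\theta|\le1$. Let $h$ be a density on a cube with $h\le\bar\Phi(\tau)^{-(1-\eta/2)}$. If a subset $B$ of the cube has measure $\bar\Phi(x)$, where $-\infty\le x<\infty$, then*
$$\mathbb E[\mathbb I_B\,T_\theta h]\le CK\,\mathbb P(G_2>x\mid G_1>\tau),$$
*where $G_1,G_2$ are standard normals with correlation $|\theta|$.*

*Proof.* Replacing $B$ by $-B$ if necessary, assume $\theta>0$. Write $P$ for the conditional probability.

If $x\le\theta\tau$, then $P\ge1/2$ and the left side is at most $1$.

If $\theta x\ge\tau$, then $\mathbb P(G_1>\tau\mid G_2>x)\ge1/2$. So $P\ge\bar\Phi(x)/(2\bar\Phi(\tau))$, while the left side is at most $\bar\Phi(x)/\bar\Phi(\tau)$.

In the remaining case, $1<\theta\tau<x<\tau/\theta$, and in particular $\theta<1$. Put
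$$\sigma=\sqrt{1-\theta^2},\qquad z=\frac{x-\theta\tau}\sigma,\qquad w=\frac z{\sigma x},\qquad a=\frac{\theta wx}\tau.$$
Then $P\ge\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$. Direct substitution gives
$$0<a<w<1,\qquad1-\sigma^2w=\frac{\theta\tau}x,\qquad a\tau^2-wx^2=-z^2,\qquad a\tau^2=\frac{\theta\tau z}\sigma\ge z.$$
Since $a(1-\sigma^2w)=\theta^2w$, the exponents $p=1/(1-a)$ and $q=1/(1-w)$ satisfy $p-1=\theta^2(q-1)$. By Hölder's inequality, (1) and Mills' ratio,
$$\mathbb E[\mathbb I_BT_\theta h]\le\bar\Phi(x)^w\|h\|_\infty^a\le C\tau^ax^{-w}\exp\Big(\frac{a\tau^2-wx^2}2-\frac{\eta a\tau^2}4\Big).$$
The ratio of the left side to $P$ is therefore at most
$$C(1+z)\,\tau^ax^{-w}e^{-\eta z/4}.\tag{7}$$

We bound (7) in two ways, using $t^b\le2$ for $t>0$ and $0\le b\le1/t$.

First, $\tau^ax^{-w}\le(\tau/x)^a\le2$, because $x>1$, $a<w$ and $a\le x/\tau$. Also $(1+z)e^{-\eta z/4}\le4/\eta$. So (7) is at most $C/\eta$.

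Second, $1+z\le2x$ and $1-w\le1-\sigma^2w\le\tau/x$. So (7) is at most $C\tau^{a+1-w}(x/\tau)^{1-w}\le C\tau$. ∎

For a density $h$ on a cube or on $\mathbb R$, write
$$T_\pi h-1=M_h+R_h,\qquad M_h=\int_{|\theta|>1/\tau}T_\theta h\,d\pi\ge0.$$

**Lemma 2.** *If $\tau\ge2$ and $h\le1/\bar\Phi(\tau)$, then $\|R_h\|_2\le C\Delta$, where $\Delta=\|T_\pi h_\tau-1\|_1$.*

*Proof.* Put
$$a_1=\int_{|\theta|\le1/\tau}\theta\tau\,d\pi,\qquad a_2=\int\min\{\theta^2\tau^2,1\}\,d\pi,\qquad\tilde h=T_{1/\tau}h.$$
By (1), $\|\tilde h\|_2\le\bar\Phi(\tau)^{-1/(1+\tau^2)}\le C$.

The constant term of $R_h$ is $-\pi(|\theta|>1/\tau)$, whose absolute value is at most $a_2$. For $d\ge1$,
$$R_h^{=d}=\Big(\int_{|\theta|\le1/\tau}(\theta\tau)^d\,d\pi\Big)\tilde h^{=d}.$$
The coefficient equals $a_1$ for $d=1$ and has absolute value at most $a_2$ for $d\ge2$. By orthogonality, $\|R_h\|_2\le C(|a_1|+a_2)$.

It remains to bound $a_1$ and $a_2$. The variable $Y=\theta S+\sqrt{1-\theta^2}\,G$ has density $T_\pi h_\tau$. Thus $|\mathbb E\chi(Y)-\mathbb E\chi(G)|\le\Delta$ whenever $|\chi|\le1$.

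For $\chi(u)=e^{-u^2/2}$ we have $\mathbb E\chi(G)=2^{-1/2}$, and
$$\mathbb E[\chi(Y)\mid\theta,S]=\frac{e^{-\theta^2S^2/(4-2\theta^2)}}{\sqrt{2-\theta^2}}\le\frac{e^{\theta^2/2-\theta^2\tau^2/4}}{\sqrt2}\le\frac{e^{-\theta^2\tau^2/8}}{\sqrt2}.$$
This gives $a_2\le C\Delta$.

For $\chi=\sin$ and $|\theta|\le1/\tau$, (4) gives
$$\mathbb E[\sin Y\mid\theta]=e^{-(1-\theta^2)/2}\,\mathbb E_S\sin(\theta S)=e^{-1/2}\theta\,\mathbb ES+O(\theta^2\tau^2).$$
The other values of $\theta$ have total mass at most $a_2$. So
$$\mathbb E\sin Y=e^{-1/2}a_1\,\mathbb ES/\tau+O(a_2).$$
Since $\mathbb ES\ge\tau$ and $\mathbb E\sin G=0$, we get $|a_1|\le C\Delta$. ∎

We now finish the proof of Theorem 3. Let $\tau$, $\omega$ and $W$ correspond to the budget $(1+\eta)\epsilon$. Given $f\in\mathcal F_\epsilon$, write
$$f=1+\omega_0(h-1),\qquad\omega_0=1-e^{-\epsilon}\le C\omega.$$
Since $e^{-\epsilon}\le f\le e^\epsilon$, the function $h$ is a density, and
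$$h\le e^\epsilon+1\le\bar\Phi(\tau)^{-(1-\eta/2)}.$$
The last step uses $(1+\eta)(1-\eta/2)\ge1$ and $\bar\Phi(2)^{-1/2}\ge2$.

Pinsker's inequality gives $\omega^2\Delta^2\le2W$. So Lemma 2 yields
$$\omega^2\|R_h\|_2^2+\omega^2\|R_{h_\tau}\|_2^2\le CW.\tag{8}$$
By (5), (6) and (8),
$$\mathbb E\psi(\omega M_{h_\tau})\le2\mathbb E\psi(\omega|T_\pi h_\tau-1|)+2\omega^2\|R_{h_\tau}\|_2^2\le CW.\tag{9}$$

Next we transfer (9) to the cube. The probability in Lemma 1 equals $\mathbb E[\mathbb I\{G>x\}T_{|\theta|}h_\tau(G)]$, and $T_{-\theta}h_\tau(u)=T_\theta h_\tau(-u)$. Integrating that lemma over $|\theta|>1/\tau$ gives, for every $B$ of measure $\bar\Phi(x)$,
$$\mathbb E[\mathbb I_BM_h]\le\mathbb E[\mathbb I\{G>x\}\Lambda(G)],\qquad\Lambda(u)=CK\big(M_{h_\tau}(u)+M_{h_\tau}(-u)\big).$$
Taking $B=\{M_h>t\}$ shows that $\mathbb E(M_h-t)_+\le\mathbb E(\Lambda-t)_+$ for all $t\ge0$. Moreover,
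$$\psi(\omega s)=\int_0^\infty(s-t)_+\,\omega^2\psi''(\omega t)\,dt,\qquad\psi''\ge0.$$
Together with (5) and (9), this gives
$$\mathbb E\psi(\omega M_h)\le\mathbb E\psi(\omega\Lambda)\le CK^2W.$$
Finally, by (5), (6) and (8),
$$\operatorname{Ent}(T_\pi f)\le C\,\mathbb E\psi(\omega M_h)+C\omega^2\|R_h\|_2^2\le CK^2W.$$
By (4), $K^2\le C\min\{1+\epsilon,\eta^{-2}\}$. ∎

### Proof of Theorem 4

*Lower bounds.* Let $Y$ have density $T_\pi g_\epsilon$. By (4), $\mathbb EY=\mu\omega\,\mathbb ES$ and $\mathbb EY^2=1+t$, where
$$t=v\omega(\mathbb ES^2-1)\ge cv\epsilon.$$
The normal law maximizes differential entropy for a given variance. Therefore
$$2W_\epsilon\ge\mathbb EY^2-1-\log\operatorname{Var}Y\ge\max\{(\mathbb EY)^2,\ t-\log(1+t)\}.$$
We have $t-\log(1+t)\ge c\min\{t,t^2\}$, and $|\mathbb EY|\ge c|\mu|\epsilon$ for $\epsilon\le1$. This proves the lower bounds in all three parts.

*Upper bounds.* Let $f\in\mathcal F_\epsilon$. Differentiating (1) at $q=1$ gives $\operatorname{Ent}(T_\theta f)\le\theta^2\operatorname{Ent}f\le\theta^2\epsilon$. Convexity of $\operatorname{Ent}$ now proves (a).

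For the other parts, use
$$\operatorname{Ent}(T_\pi f)\le\operatorname{Var}(T_\pi f)=\sum_{d\ge1}(\mathbb E_\pi\theta^d)^2\|f^{=d}\|_2^2.\tag{10}$$
Since $|\mathbb E_\pi\theta^d|\le v$ for $d\ge2$, this is at most $\max\{\mu^2,v^2\}(e^\epsilon-1)^2$. That proves (c), and also (b) when $\epsilon\le1$.

By (a), the only remaining case of (b) is $1<\epsilon\le1/v$. There the odd terms of (10) vanish, and (1) gives
$$\sum_{d\ge2\text{ even}}v^d\|f^{=d}\|_2^2\le(v\epsilon)^2\|T_{1/\sqrt\epsilon}f\|_2^2\le(v\epsilon)^2\|f\|_{1+1/\epsilon}^2\le e^2(v\epsilon)^2.\qquad∎$$

### Proof of Theorem 5

Put $\sigma=\sqrt{1-\rho^2}$. For $q\in[1,2]$, define
$$p=1+\rho^2(q-1),\qquad F(q)=q-rq(1-1/p).$$
In terms of $p$,
$$\rho^2F=r+(r-1)\sigma^2-(r-1)p-r\sigma^2/p.$$
This is concave on $[1,1+\rho^2]$. Its maximum is at $p=1+\rho^2$ if $r\le r_1$, at $p=1$ if $r\ge\rho^{-2}$, and at $p=\sigma\sqrt{r/(r-1)}$ otherwise. Substituting these values shows that $\max F=\kappa$. By (2) and Theorem 2, it suffices to prove
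$$I_\epsilon\le\alpha^{\kappa-o(1)}\qquad\text{and}\qquad W_\epsilon\ge\alpha^{\kappa+o(1)}.$$

*The bound on $I_\epsilon$.* For $q\in(1,2]$ we have $\psi(t)\le C_qt^q$, where $C_q$ depends only on $q$. Also $T_\pi f-1=\alpha(T_\rho f-1)$. By (6) and (1), every $f\in\mathcal F_\epsilon$ satisfies
$$\operatorname{Ent}(T_\pi f)\le2C_q\alpha^q(2\|f\|_p)^q\le8C_q\alpha^qe^{\epsilon q(1-1/p)}=8C_q\alpha^{F(q)}.$$
The claim follows by continuity of $F$.

*The bound on $W_\epsilon$.* Let $q$ maximize $F$, and put
$$s=\frac{q\rho\sqrt r}p,\qquad z=\frac{s-\rho\sqrt r}\sigma=\frac{(q-1)\sigma\rho\sqrt r}p.$$
Then $0\le z<s$, and direct computation gives
$$F'(q)=1+z^2-s^2,\qquad F(q)=s^2+qF'(q).$$

Let $x=s\sqrt{2\log(1/\alpha)}$. Since $\tau=(\sqrt r+o(1))\sqrt{2\log(1/\alpha)}$, we have
$$b:=\bar\Phi(x)=\alpha^{s^2+o(1)},\qquad P:=\mathbb P(\rho S+\sigma G>x)\ge\bar\Phi\Big(\frac{x-\rho\tau}\sigma\Big)=\alpha^{z^2+o(1)}.$$
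For small $\alpha$, it follows that $P\ge2b$, and also $\omega\ge c$. Apply (6), Jensen's inequality on $\{u>x\}$, and the bound $\psi(t)\ge c\min\{t,t^2\}$:
$$W_\epsilon\ge\frac b2\,\psi\Big(\omega\alpha\frac{P-b}b\Big)\ge\alpha^{s^2+\max\{F'(q),\,2F'(q)\}+o(1)}.$$
At a maximizer, $F'(q)>0$ forces $q=2$, and $F'(q)<0$ forces $q=1$. So the maximum in the exponent always equals $qF'(q)$. The exponent is therefore $F(q)+o(1)=\kappa+o(1)$. ∎

### Proof of Theorem 6

We may assume $\epsilon=\log(1/\alpha)$. Let $k=\lceil8\rho^{-2}\log(1/\alpha)\rceil$.

In the first round, each of the first $k$ tasks is assigned to $\lceil\sqrt m\rceil$ fresh workers, who answer it by randomized response. Majority voting recovers all $k$ labels with probability $1-o(1)$ as $m\to\infty$. The server publishes the estimates. In the accuracy analysis we condition on their being correct.

In the second round, each of $n$ fresh workers picks a uniform task $j>k$. She sets $O=X_{ij}$ if $\sum_{l\le k}X_{il}\hat y_l\ge\rho k/2$, and $O=0$ otherwise. She sends $j$ and a vote $Z\in\{-1,0,1\}$. The vote equals $O$ with probability $e^\epsilon/(e^\epsilon+2)$, and each other value with probability $1/(e^\epsilon+2)$. This message is $\epsilon$-LDP whatever the server published.

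By Hoeffding's inequality, an expert fails the test with probability at most $e^{-k\rho^2/8}\le\alpha$. The same bound holds for a spammer passing it. Consequently,
$$y_j\,\mathbb E[Z\mid j]\ge\frac{1-\alpha}{1+2\alpha}\,(1-\alpha)\,\alpha\rho\ge\frac38\alpha\rho,\qquad\mathbb E[Z^2\mid j]\le2\alpha+\frac2{e^\epsilon+2}\le4\alpha.$$
By (3), applied to the $m-k$ remaining tasks, each label is wrong with probability at most $29m/(n\alpha\rho^2)$. Taking $n=\lceil300m/(\alpha\rho^2)\rceil$ gives $\mathbb E\ell\le29/300+o(1)\le1/10$ for large $m$. The first round uses only $o(m)$ further workers. ∎
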